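# Generalization Bounds for Support Matrix Machines from Hoeffding's Inequality Alone

Claude

*Autonomous unpublished manuscript*

**Abstract** Generalization bounds for dependent samples usually rest on a model of the dependence. We ask what can be guaranteed when we know only that each single bounded function obeys Hoeffding's inequality, with effective sample size $n$. For every finite class and every population, we prove that the worst-case generalization gap equals the best PAC-Bayes bound with a one-sided approximation term. From this identity we derive a contraction principle for dependent data. A Lipschitz loss turns a gap $\varepsilon$ into $\varepsilon\ln(1/\varepsilon)$, this is sharp, and we characterize the losses that avoid the logarithm. We then find the exact hinge-loss rates of three classifiers for $d\times d$ matrices. The support matrix machine (SMM) needs $n$ of order $\sqrt d$, whatever algorithm is used to train it, while the multi-distance support matrix machine (MDSMM) needs only $\ln d$. For i.i.d. samples both need $\ln d$.

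**Keywords** Support matrix machine · Generalization bounds · Dependent samples · Contraction principle · PAC-Bayes bounds

## 1 Introduction

Linear classifiers for matrix data differ mainly in how they constrain the regression matrix. The support vector machine (SVM) bounds its Frobenius norm, and the SMM of Luo et al. (2015) penalizes its nuclear norm. The MDSMM of Ye and Han (2018) weights its rows and columns. For i.i.d. samples such classes are analyzed by symmetrization, contraction (Ledoux and Talagrand 1991) and a bound on the norm of a random sum (Kakade et al. 2012).

Dependence invalidates symmetrization. The usual remedies exploit a particular structure, such as $\beta$-mixing (Yu 1994) or Dobrushin's condition (Dagan et al. 2019; Chen et al. 2026). Without such structure, Adams and Nobel (2010) and van Handel (2013) pass from convergence of single functions to uniform convergence, but obtain no rates. Ye and Han (2018, Sect. 3.5) proposed to obtain rates from a Hoeffding-type inequality for single functions. They also sought to show that MDSMM generalizes better than SMM on dependent data.

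In this paper we determine what Hoeffding's inequality for single functions implies. The answer is governed by neither the VC dimension nor the Rademacher complexity.

- Theorem 1 gives an exact formula for the worst-case gap of a class.
- Theorem 2 gives a contraction principle for all classes, with the optimal dependence on the smoothness of the loss.
- Theorem 3 gives matching upper and lower bounds for SVM, SMM and MDSMM. It separates the last two exponentially.

Sect. 2 formulates the problem, and Sect. 3 presents the bounds. Sect. 4 constructs the extremal samples, and Sect. 5 concludes. The longer proofs of upper bounds are in the Appendix.

## 2 Description

We fix notation, recall the classifiers and the earlier methods, and then define the sampling model.

### 2.1 Notations

Matrices are $d\times d$ with $d\ge3$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. Functions are measurable, $\|g\|_\infty=\sup|g|$, and $\mu g=\int g\,d\mu$. For a signed measure, $\|\sigma\|_1=\sup_{\|g\|_\infty\le1}\sigma g$. For a random variable, $\|T\|_{\psi_1}=\inf\{a>0:\mathbb Ee^{|T|/a}\le2\}$.

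The letter $C$ denotes absolute positive constants, which may change from line to line. An expected supremum over a class means the supremum of that expectation over finite subclasses.

We use four standard facts. See Vershynin (2018, Chap. 2) for the first two and O'Donnell (2014, Chaps. 9–11) for the others.

- **(F1)** If $\mathbb ET=0$ and $\Pr(|T|>a\sqrt K)\le2e^{-K}$ for all $K\ge1$, then $\mathbb Ee^{\lambda T}\le e^{C\lambda^2a^2}$ for all $\lambda$.
- **(F2)** If $\bar T$ averages $m$ independent copies of $T$ and $\|T\|_{\psi_1}\le1$, then $\Pr(|\bar T-\mathbb ET|>t)\le2e^{-mt/C}$ for $t\ge1$.
- **(F3)** A polynomial $T$ of degree at most two in Gaussian variables satisfies $\|T\|_{\psi_1}\le C(\mathbb ET^2)^{1/2}$.
- **(F4)** A function $\chi$ on the discrete cube satisfies $\sum_I\delta^{|I|}\hat\chi(I)^2\le\|\chi\|_{L_{1+\delta}}^2$ for $0<\delta\le1$.

### 2.2 Problem Formulation and Related Works

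An example is $z=(\mathbf X,y)\in\mathcal Z$. The multi-distance $\mathbf d_2(\mathbf X,\mathbf Z)\in\mathbb R^{2d}$ lists the inner products of corresponding rows and of corresponding columns of $\mathbf X$ and $\mathbf Z$. Let $R_1(\mathbf X)$ and $R_2(\mathbf X)$ be the largest squared norms of a column and of a row. Then
$$\|\mathbf d_2(\mathbf X,\mathbf Z)\|^2\le(R_1(\mathbf X)+R_2(\mathbf X))\|\mathbf Z\|^2.\tag{1}$$
We normalize the three classes so that their scores lie in $[-1,1]$.

| Class | Score | Constraint | Admissible data |
|---|---|---|---|
| SVM | $\langle\mathbf W,\mathbf X\rangle$ | $\Vert\mathbf W\Vert\le1$ | $\Vert\mathbf X\Vert\le1$ |
| MDSMM | $\mathbf w^\intercal\mathbf d_2(\mathbf X,\mathbf Z)$ | $\Vert\mathbf w\Vert,\Vert\mathbf Z\Vert\le1$ | $R_1+R_2\le1$ |
| SMM | $\langle\mathbf W,\mathbf X\rangle$ | $\Vert\mathbf W\Vert_*\le1$ | $\Vert\mathbf X\Vert_{op}\le1$ |

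For a class $\mathcal F$ and a loss $\Phi$, let $\Phi\circ\mathcal F$ consist of the functions $z\mapsto\Phi(f(z),y)$.

Ye and Han (2018, Lemma 3) assume that each loss function $f$, bounded by $c$, satisfies
$$\Pr\Big\{\Big|\frac1N\sum_{i=1}^N\big(\mathbb E[f(z_i)\mid z_j,j<i]-\mathbb Ef(z_i)\big)\Big|\ge t\Big\}\le\tilde c\,e^{-Nt^2/(8c^2)}.\tag{2}$$
By Azuma's inequality, the empirical mean of $f$ is then sub-Gaussian.

The natural tool under such a hypothesis is the PAC-Bayes method (Langford and Shawe-Taylor 2002; Catoni 2007), since it applies concentration to one function at a time. Livni and Moran (2020) showed a limitation of this method for i.i.d. data. We use its pointwise form (Blanchard and Fleuret 2007) and its combination with chaining (Audibert and Bousquet 2007). Describing hypotheses by unbiased random estimates appears in Daniely and Granot (2019), and our second-order telescoping is related to multilevel Monte Carlo (Blanchet and Glynn 2015).

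The quantity $\sqrt d$ comes from communication complexity. Our SMM upper bound builds on the classical descriptions of quantum states by Raz (1999) and Gosset and Smolin (2019). Our SMM lower bound adapts the hidden matching argument of Gavinsky et al. (2007). For comparison, the entrywise reduction from matrix samplers to scalar samplers costs a factor $d^2$ in sample size (Xun and Zuckerman 2024).

### 2.3 Hoeffding Processes

**Definition 1** Let $\mu$ be a probability measure on $\mathcal Z$ and let $n\ge1$. A random probability measure $\nu$ belongs to $\mathcal P_n(\mu)$ if $\Delta=\nu-\mu$ satisfies
$$\mathbb E\,e^{\Delta g}\le e^{\|g\|_\infty^2/(2n)}\quad\text{for every bounded }g.\tag{3}$$
The *worst-case gap* of a class $\mathcal F$ is
$$\Gamma_n(\mathcal F,\mu)=\sup_{\nu\in\mathcal P_n(\mu)}\mathbb E\sup_{f\in\mathcal F}|\Delta f|.$$

The empirical measure of $N$ observations satisfies (3) in the following cases, among others.

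- Independent observations have $n=N$.
- A dependency graph with fractional chromatic number $\chi$ gives $n=N/\chi$ (Janson 2004).
- A stationary Markov chain with absolute spectral gap $1-\lambda$ has $n=N(1-\lambda)/(1+\lambda)$ (Fan et al. 2021).
- A Dobrushin coefficient $a<1$ gives $n=N(1-a)$ (Chen et al. 2026, Lemma 3.1).
- Condition (2), assumed for all bounded functions, gives $n=N/(C\ln(\tilde c+2))$ by (F1).

Condition (3) forces $\mathbb E\nu=\mu$. Multiplying $g$ by an independent Gaussian variable and integrating gives
$$\mathbb E\exp\big(n(\Delta g)^2/4\big)\le\sqrt2\qquad(\|g\|_\infty\le1).\tag{4}$$

Working with random measures instead of samples loses nothing.

**Proposition 1** *Let $\nu\in\mathcal P_n(\mu)$, and given $\nu$ draw $z_1,\dots,z_N$ independently from $\nu$. Their empirical measure lies in $\mathcal P_{n'}(\mu)$, where $1/n'=1/n+1/N$. For every class, its expected gap is at least that of $\nu$. If $n\ge N$, then (2) holds for all $f$ bounded by $c$, with $\tilde c=2$.*

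*Proof* The first two claims follow from Hoeffding's lemma and Jensen's inequality, conditionally on $\nu$. The variable in (2) is an average of conditional expectations of $\Delta f$. By Jensen's inequality, its moment generating function is at most that of $\Delta f$. ∎

For $0<t\le1$ we have $\mu+t\Delta\in\mathcal P_{n/t^2}(\mu)$. Hence the supremum of the expected gap over samples of size $N>n$ satisfying (3) lies between $\sqrt{1-n/N}\,\Gamma_n$ and $\Gamma_n$.

*Remark 1* The VC bound stated in Theorem 5 of Ye and Han (2018) does not hold. This can be seen from the classical example of lines in a finite plane (Alon et al. 1987). Let $\mu$ be uniform on $\mathbb F_q^2$ and $\nu$ uniform on a random non-vertical line. Pairwise independence gives
$$\mathbb Ee^{\Delta g}\le1+\|g\|_\infty^2e^{2\|g\|_\infty}/(2q).$$
If $q\ge ne^{8n}$, this proves (3) for $\|g\|_\infty\le4n$, and (3) is trivial for larger $g$. Complements of lines have VC dimension two. Yet for the sample of Proposition 1, one of them has empirical measure $0$ and probability $1-1/q$.

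## 3 Generalization Bounds

We first treat arbitrary classes, then arbitrary losses, and finally the three classifiers.

### 3.1 Generalization Bounds for Arbitrary Classes

A *dictionary* is a finite list of bounded functions $g_i$ with weights $p_i>0$. For coefficients $q_i\ge0$ put
$$g_q=\sum_iq_ig_i,\qquad \mathcal C(q)=\sum_i\Big(q_i\ln\frac{q_i}{p_i}-q_i+p_i\Big)+\frac1{2n}\sum_iq_i\|g_i\|_\infty^2 .$$
Also put $\operatorname{ex}(u)=\sup u-\mu u$. Thus $\operatorname{ex}(f-g_q)$ is the mean excess of $g_q+b$ over $f$, where $b$ is the least constant with $g_q+b\ge f$.

**Theorem 1** *For every finite class $\mathcal F$ of bounded functions, every $\mu$ and every $n$,*
$$\Gamma_n(\mathcal F,\mu)=\inf_{\text{dictionaries}}\ \max_{f\in\mathcal F\cup-\mathcal F}\ \inf_{q\ge0}\big\{\operatorname{ex}(f-g_q)+\mathcal C(q)\big\}.\tag{5}$$

*Proof* Write $t(g)=\Delta g-\|g\|_\infty^2/(2n)$. Since $pe^t=\max_{q\ge0}\{qt-q\ln(q/p)+q\}$, every dictionary satisfies
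$$\max_{q\ge0}\{\Delta g_q-\mathcal C(q)\}=\sum_ip_i\big(e^{t(g_i)}-1\big).\tag{6}$$
By (3), the right side has nonpositive expectation. Moreover $\Delta f\le\Delta g_q+\operatorname{ex}(f-g_q)$. This proves "$\le$" in (5).

For the converse, suppose first that $\mathcal Z$ is finite. Let $\Sigma$ be the simplex of probability measures on $\mathcal Z$. Put $\Psi(\nu)=\max_f|\Delta f|$ and fix $a>\Gamma_n(\mathcal F,\mu)$. Consider the convex cone of continuous functions on $\Sigma$ generated by $a-\Psi$ and all the functions $e^{t(g)}-1$.

This cone contains a strictly positive function. Otherwise the Hahn–Banach and Riesz theorems give a probability measure on $\Sigma$ under which every element of the cone has nonpositive mean. That measure is the law of some $\nu\in\mathcal P_n(\mu)$ with $\mathbb E\Psi\ge a$, which is impossible.

In a strictly positive element of the cone, the coefficient of $a-\Psi$ is positive, because $t(g)\le0$ at $\nu=\mu$. Dividing by this coefficient, we obtain a dictionary such that
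$$\Psi(\nu)\le a+\sum_ip_i\big(e^{t(g_i)}-1\big)\qquad\text{for all }\nu\in\Sigma.$$
By (6), each $f\in\mathcal F\cup-\mathcal F$ satisfies
$$\max_{\nu\in\Sigma}\min_q\{\Delta(f-g_q)+\mathcal C(q)\}\le a.$$
The minimizers lie in the box $0\le q_i\le p_ie^{2\|g_i\|_\infty}$. The expression is affine in $\nu$, and continuous and convex in $q$. The minimax theorem therefore gives one $q$ that works for all $\nu$. Since $\max_\nu\Delta u=\operatorname{ex}(u)$, the right side of (5) is at most $a$.

For general $\mathcal Z$, approximate every $f$ within $\delta$ by a function constant on the cells of a common finite partition. A random measure on the cells that satisfies (3) gives no mass to null cells. It lifts to $\mathcal P_n(\mu)$ through the conditional laws of $\mu$ on the cells, because conditional expectation does not increase $\|g\|_\infty$. So the finite problem has value at most $\Gamma_n(\mathcal F,\mu)+2\delta$. Its dictionary serves for $\mathcal F$ at a further cost of $2\delta$. Let $\delta\to0$. ∎

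*Remark 2* If $p$ and $q$ both have total mass $1/\beta$, then $\mathcal C(q)$ is the usual PAC-Bayes bound at inverse temperature $\beta$ for the functions $g_i/\beta$. The inequality "$\le$" is the usual PAC-Bayes argument. The converse says that every bound on the expected gap implied by (3), however it was found, has a proof of this form with the same constant.

### 3.2 Generalization Bounds for Arbitrary Losses

Let $\Phi:\mathbb R\times\mathcal Y\to[-c,c]$ be continuous in its first argument. For integers $k\ge0$ define
$$\omega_k=\sup_{a,\ y,\ |h|\le2^{-k}}|\Phi(a+h,y)-2\Phi(a,y)+\Phi(a-h,y)|,\qquad \Omega(\varepsilon)=\varepsilon\sum_{k:\ 2^{-k}\ge\varepsilon}2^k\omega_k .$$

**Theorem 2** *Let $n^{-1/2}\le\varepsilon\le1$.*

*(a) If $\mathcal F$ takes values in $[-1,1]$ and $\Gamma_n(\mathcal F,\mu)\le2\varepsilon$, then*
$$\Gamma_n(\Phi\circ\mathcal F,\mu)\le C\big(c\,\varepsilon+\Omega(\varepsilon)\big).$$

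*(b) Let $\mathcal Y=\mathbb R$ and $\Phi(a,y)=\phi(a+y)$, with $\phi$ bounded and continuous. There are $\mathcal F$ and $\mu$ as in (a) such that $\Gamma_n(\Phi\circ\mathcal F,\mu)\ge\Omega(\varepsilon)/C$.*

*Proof* Part (a) is proved in Appendix A and part (b) in Sect. 4.1. ∎

Thus $\phi$ increases every gap of order $\varepsilon$ by at most a constant factor if and only if $\sum_k2^k\omega_k<\infty$. This condition defines the Besov class $B^1_{\infty,1}$. It holds for smooth losses and fails for any loss with a kink.

A $\rho$-Lipschitz loss has $\omega_k\le2\rho\,2^{-k}$, and it may be made constant on each side of $[-1,1]$. This gives the following counterpart of the Ledoux–Talagrand principle.

**Corollary 1** *Let $\mathcal F$ be as in Theorem 2(a). If $\Phi$ is $\rho$-Lipschitz and bounded by $c$ on $[-1,1]$, then*
$$\Gamma_n(\Phi\circ\mathcal F,\mu)\le C\varepsilon\big(c+\rho\ln(e/\varepsilon)\big).$$

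### 3.3 Generalization Bounds for Matrix Classifiers

For the classes of Sect. 2.2, define $\varepsilon$ and $r$ as follows.

| Class | $\varepsilon$ | $r$ |
|---|---|---|
| SVM | $1/\sqrt n$ | $\varepsilon\ln(e/\varepsilon)$ |
| MDSMM | $\min\{1,\sqrt{(\ln d)/n}\}$ | $\varepsilon\ln(e/\varepsilon)$ |
| SMM | $\min\{1,d^{1/4}/\sqrt n\}$ | $\varepsilon$ |

**Theorem 3** *Let $\mathcal F$ be one of the three classes, defined on its admissible data. Let $d\ge d_0$, an absolute constant.*

*(a) For every $\mu$ and $n$, we have $\Gamma_n(\mathcal F,\mu)\le C\varepsilon$.*

*(b) Let $n\le d^2$, and let $\Phi$ be $1$-Lipschitz with $|\Phi(0,y)|\le1$. For every $\mu$, we have $\Gamma_n(\Phi\circ\mathcal F,\mu)\le Cr$.*

*(c) Let $n\le d^2$ and $\Phi(a,y)=[\gamma-ya]_+$, with $y=\pm1$ and $0\le\gamma\le1/2$. For some $\mu$, we have $\Gamma_n(\Phi\circ\mathcal F,\mu)\ge r/C$.*

*Proof* Parts (a) and (b) are proved in Appendix B, and part (c) in Sect. 4. ∎

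For $\gamma>0$, the loss in (c) is a rescaled hinge loss with norm budget $1/\gamma$. The SVM bound is free of the dimension, and it applies to every process listed in Sect. 2.3.

For SMM, part (a) says that the scalar Hoeffding inequality implies the matrix inequality
$$\mathbb E\Big\|\int\mathbf X\,d\Delta\Big\|_{op}\le C\,d^{1/4}/\sqrt n.\tag{7}$$
Sect. 4.2 shows that the factor $d^{1/4}$ is optimal. It also shows that no other training algorithm avoids it.

**Corollary 2** *Take the loss $[1-ya]_+$, $d\ge d_0$, and samples of size $N\ge2n$ satisfying (3). The minimax expected excess risk over all algorithms that return an SMM hypothesis is of order $\min\{1,d^{1/4}/\sqrt n\}$. For MDSMM, empirical risk minimization has expected excess risk at most $C\sqrt{(\ln d)/n}$. Each excess risk is measured within the class concerned.*

*Remark 3* For i.i.d. samples, SMM and MDSMM both have the familiar rate $\sqrt{(\ln d)/N}$ of nuclear-norm and group-norm classes (Kakade et al. 2012). So their separation is caused entirely by dependence. Theorem 1 of Ye and Han (2018) omits the factor $\sqrt{\ln d}$ because its proof fixes $\mathbf Z$. We do not use that theorem.

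## 4 Synthetic Data

We now construct the data that prove the lower bounds. Proposition 1 turns each construction into a sample. We verify (3) through the following criterion.

**Lemma 1** *There is an absolute constant $c_0\in(0,1]$ with the following property. Suppose that $\mathbb E\nu=\mu$, and that*
$$\|\mathbb E[\nu\mid A]-\mu\|_1\le c_0\sqrt{K/n}$$
*whenever $K\ge1$ and $\Pr(A)\ge e^{-K}$. Then $\nu\in\mathcal P_n(\mu)$.*

*Proof* For $\|g\|_\infty\le1$, each of the events $\{\pm\Delta g>c_0\sqrt{K/n}\}$ has probability less than $e^{-K}$. Apply (F1). ∎

Put $c_1=c_0/16$.

### 4.1 Diagonal Data

Fix integers $L,M\ge1$ and put $\ell=\ln(2L)$. Let $\theta_1,\dots,\theta_M$ be independent and uniform on $\{\pm e_1,\dots,\pm e_L\}$. Let $\mathcal U$ be the uniform measure on the points $x\in(\{\pm1\}^L)^M$. For $0\le h\le1$ define
$$S_\theta(x)=\frac1M\sum_b\langle\theta_b,x_b\rangle,\qquad\frac{d\sigma_\theta^h}{d\mathcal U}=\frac12\sum_{s=\pm1}\prod_b\big(1+sh\langle\theta_b,x_b\rangle\big).$$
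Under $\sigma^h_\theta$, the score $S_\theta$ is an average of $M$ independent signs whose common mean is chosen at random from $\pm h$. Also $\mathbb E\sigma_\theta^h=\mathcal U=\sigma_\theta^0$.

The symmetrization removes the first-order term in $h$. This lets us perturb all dyadic scales at once, at the price of one.

**Lemma 2** *Let $0<\varepsilon\le1$ and $n\varepsilon^2\le2\ell$. For each $k\ge0$ with $2^{-k}\ge\varepsilon$, choose $h_k\in[0,2^{-k}]$ and a label $y_k$, and put $\tau_k=c_1\varepsilon2^k$. Then*
$$\nu=\sum_k\tau_k\,\sigma_\theta^{h_k}\otimes\delta_{y_k}+\Big(1-\sum_k\tau_k\Big)\,\mathcal U\otimes\delta_{y_0}$$
*belongs to $\mathcal P_n(\mu)$, where $\mu=\mathbb E\nu$.*

*Proof* Note that $\sum\tau_k\le2c_1<1$. For a probability density $\chi$ on the values of $\theta$, let
$$T_h\chi(x)=\mathbb E\Big[\chi(\theta)\prod_b(1+h\langle\theta_b,x_b\rangle)\Big].$$

First let $M=1$. Put $v=\mathbb E[\chi\theta]$ and $H=\mathbb E[\chi\ln\chi]$. The entropy inequality with test function $\ell\langle v,\theta\rangle$ gives
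$$\ell\|v\|^2\le H+\ln\Big(\frac1L\sum_i\cosh(\ell v_i)\Big)\le H+\|v\|^2\,\frac{\cosh\ell-1}L.$$
Here $(\cosh\ell-1)/L=(1-e^{-\ell})^2\le\ell/2$, by the Cauchy–Schwarz inequality for $\int_0^\ell e^{-s}ds$. Hence $\|v\|^2\le2H/\ell$.

Suppose $h^2\le\min\{1,\ell/2\}$, and define $p\le2$ by $1-1/p=h^2/\ell$. Then
$$\ln\|T_h\chi\|_{L_2}=\tfrac12\ln(1+h^2\|v\|^2)\le(1-1/p)H\le\ln\|\chi\|_{L_p},$$
where the last step is Jensen's inequality. So $T_h$ is a positive contraction from $L_p$ to $L_2$. By Minkowski's integral inequality this passes to tensor powers, and hence to every $M$.

Now let $\chi=\mathbf 1_A/\Pr(A)$, with $\Pr(A)\ge e^{-K}$ and $K\ge1$. Put $t=\sqrt{2K/\ell}$ and $h_*=\min\{1,1/t\}$. Then $h_*^2\le\ell/2$. Expanding by degree in $x$ gives
$$\|T_h\chi\|_{L_2}^2=1+\sum_{j\ge1}w_jh^{2j},\qquad w_j\ge0.$$
The contraction property at $h_*$ yields $\sum_jw_jh_*^{2j}\le e^{t^2h_*^2}-1\le2t^2h_*^2$.

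The density of $\mathbb E[\sigma_\theta^h\mid A]-\mathcal U$ consists of the terms of $T_h\chi$ of even degree at least two. Therefore
$$\|\mathbb E[\sigma_\theta^h\mid A]-\mathcal U\|_1\le2h^2t/h_*\qquad(h\le h_*).$$
This norm is always at most $2$. Summing over the scales,
$$\|\mathbb E[\nu\mid A]-\mu\|_1\le c_1\varepsilon\Big(\sum_{2^{-k}\le h_*}\frac{2^{1-k}t}{h_*}+\sum_{h_*<2^{-k}\le1}2^{k+1}\Big)\le8c_1\varepsilon t\le c_0\sqrt{K/n}.$$
Lemma 1 completes the proof. ∎

*Proof of Theorem 2(b)* Take $L=\lfloor e^{n\varepsilon^2}/2\rfloor$, so that $n\varepsilon^2/2\le\ell\le n\varepsilon^2$. Let $\mathcal F=\{S_\theta\}$. Each of the $M$ blocks involves $2L$ functions bounded by one. The maximal inequality for sub-Gaussian variables thus gives $\Gamma_n(\mathcal F,\mu)\le\sqrt{2\ell/n}\le2\varepsilon$.

Choose $h_k$ and $y_k$ so that
$$D_k=\phi(y_k+h_k)-2\phi(y_k)+\phi(y_k-h_k)$$
satisfies $|D_k|\ge\omega_k/2$. The terms of one sign carry at least half of $\sum_k2^k|D_k|$. Reset $h_k=0$ for the other terms, and take $\nu$ from Lemma 2. As $M\to\infty$, the law of large numbers gives
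$$\Delta\,\phi(S_\theta+y)\to\tfrac12\sum_k\tau_kD_k.$$
The left side does not depend on $\theta$, and the limit has absolute value at least $c_1\Omega(\varepsilon)/8$. ∎

*Proof of Theorem 3(c) for SVM and MDSMM* All labels are $1$. We first realize the scores $\gamma+S_\theta/2$ in each class.

For SVM take $L=1$, $M=d-1$ and
$$\mathbf W=\operatorname{diag}(1,\theta/\sqrt M)/\sqrt2,\qquad\mathbf X=\operatorname{diag}(2\gamma,x/\sqrt M)/\sqrt2.$$

For MDSMM take $L=M=\lfloor\sqrt{d-1}\rfloor$. Put $\mathbf X=\operatorname{diag}(2\gamma,x)/\sqrt2$ and $v=(1,\theta/M)/2$, both padded with zeros. Then $\sum_i|v_i|=1$. Let $w_i=w_{d+i}=\sqrt{|v_i|/2}$, and let $\mathbf Z$ be diagonal with entries $\operatorname{sgn}(v_i)\sqrt{|v_i|}$.

In both cases $n\varepsilon^2\le2\ell$. Apply Lemma 2 with $h_k=2^{-k}$ when $2^{-k}\ge2/\sqrt M$, and with $h_k=0$ otherwise. The loss is $\frac12[-S_\theta]_+$. Its mean is at least $h/4$ under $\sigma_\theta^h$ and at most $1/(4\sqrt M)$ under $\mathcal U$. So each scale with $h_k\ne0$ contributes at least $c_1\varepsilon/8$ to the gap. Since $\varepsilon\ge1/d$ and $M\ge\sqrt d/2$, there are at least $\ln(e/\varepsilon)/C$ such scales. ∎

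### 4.2 Signed Permutation Data

Let $\mu$ be uniform on the $D\times D$ signed permutation matrices $\mathbf X=\sum_is_ie_ie_{\pi(i)}^\intercal$. They have operator norm one. Let $\theta=(u,v)$ be uniform on $\{\pm1\}^{2D}$. Put $\lambda=1/(2e)$ and $\tau=c_1\min\{1,D^{1/4}/\sqrt n\}$, and define
$$\frac{d\sigma_\theta}{d\mu}=\prod_i(1-\lambda s_iu_iv_{\pi(i)}),\qquad\nu_\theta=\mu+\tau(\sigma_\theta-\mu).$$

**Lemma 3** *We have $\nu_\theta\in\mathcal P_n(\mu)$ and $\int\mathbf X\,d\nu_\theta=-\tau\lambda\,uv^\intercal/D$.*

*Proof* The formula for the mean and the identity $\mathbb E\sigma_\theta=\mu$ are immediate. Let $\chi=\mathbf 1_A/\Pr(A)$, with $\Pr(A)\ge e^{-K}$ and $1\le K\le\sqrt D$. The density of $\mathbb E[\sigma_\theta\mid A]$ is
$$\sum_I(-\lambda)^{|I|}\hat\chi(I,\pi(I))\prod_{i\in I}s_i.$$
Its squared $L_2(\mu)$ distance from $1$ is therefore
$$\sum_{j=1}^D\lambda^{2j}\binom Dj^{-1}\sum_{|I|=|J|=j}\hat\chi(I,J)^2.$$
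By (F4), the inner sum is at most $\delta^{-2j}e^{2K\delta}$ for any $\delta\in(0,1]$. Also $\binom Dj\ge(D/j)^j$.

For $j\le K$ take $\delta=j/K$. The $j$th term is then at most $(K^2/(4jD))^j\le4^{-j}K^2/D$. For $j>K$ take $\delta=1$. The term is then at most $(j/(4D))^j\le4^{-j}j/D$. The total is at most $K^2/D$.

It follows that $\|\mathbb E[\sigma_\theta\mid A]-\mu\|_1\le2\sqrt K/D^{1/4}$. This bound is trivial for $K>\sqrt D$. Apply Lemma 1. ∎

The mean matrix in Lemma 3 has operator norm $\tau\lambda$, so (7) is sharp for $n\ge\sqrt d$.

*Proof of Theorem 3(c) for SMM* Take $D=d-1$ and labels $1$. Use the data $\operatorname{diag}(2\gamma,\mathbf X)$ and the hypothesis $\mathbf W=\frac12\operatorname{diag}(1,uv^\intercal/D)$. The loss is $\frac12[-u^\intercal\mathbf Xv/D]_+$. Its mean is at least $\lambda/2$ under $\sigma_\theta$ and at most $1/(2\sqrt D)$ under $\mu$. The gap is thus at least $\tau\lambda/4$ for large $d$. ∎

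*Proof of Corollary 2* On the range of the scores the loss equals $1-ya$. Absorb $y$ into $\mathbf X$. The upper bounds follow from Theorem 3(a), since the excess risk of an empirical risk minimizer is at most twice the gap.

For the lower bound, use Lemma 3 with $D=\lfloor d/2\rfloor$ and with $2n$ in place of $n$. Draw independent $\theta$ and $\theta'$. Then draw $N$ block-diagonal matrices from $\nu_\theta\otimes\nu_{\theta'}$, all with label $1$.

For each fixed $\theta$, this sample satisfies (3) with population $\nu_\theta\otimes\mu$, by Proposition 1. For each fixed $\theta'$, it satisfies (3) with population $\mu\otimes\nu_{\theta'}$. Each of these populations has optimal risk $1-\tau\lambda$.

The sum of their two mean matrices is block diagonal with operator norm $\tau\lambda$. So the two excess risks of any $\mathbf W$ with $\|\mathbf W\|_*\le1$ add up to at least $\tau\lambda$. Averaging over $\theta$ and $\theta'$, every algorithm has expected excess risk at least $\tau\lambda/2$ for one of these populations. ∎

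## 5 Concluding Remarks

Under Hoeffding's inequality alone, the generalization gap of a class is exactly the cost of describing its members, from above, by random bounded functions. This description survives composition with a loss, and a kink in the loss costs a logarithm. Up to constants, the description costs one nat for SVM, $\ln d$ nats for MDSMM and $\sqrt d$ nats for SMM.

Our bounds concern expected gaps, and the lower bounds use samples built for the purpose. A specific process may behave better. In particular, we do not know whether the logarithm in the SVM bound is needed for Markov chains with a spectral gap.

## Appendix

### A Proof of Theorem 2(a)

Fix $\nu\in\mathcal P_n(\mu)$. We begin with a pointwise PAC-Bayes inequality.

**Lemma 4** *Let $g_\zeta(z)$ be jointly measurable, with $\|g_\zeta\|_\infty\le b_\zeta$. Let $P$ be a fixed law for $\zeta$. Given $\nu$, draw $\zeta$ from a law $Q\ll P$ that may depend on $\nu$, and put $\iota=\ln\frac{dQ}{dP}(\zeta)$. Then*
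$$\mathbb E|\Delta g_\zeta|\le\frac2{\sqrt n}\Big(\mathbb E\big[b_\zeta\sqrt{\iota_+}\big]+(\mathbb Eb_\zeta^2)^{1/2}\Big),\qquad\mathbb E_Q\,\iota_+\le\mathrm{KL}(Q\|P)+1.$$
*In particular, if $b_\zeta=1$ and $\mathrm{KL}(Q\|P)\le K$, then $\mathbb E|\Delta g_\zeta|\le4\sqrt{(K+1)/n}$.*

*Proof* Let $Y=n(\Delta g_\zeta)^2/(4b_\zeta^2)$, with $Y=0$ when $b_\zeta=0$. A change of measure and (4) give $\mathbb Ee^{Y-\iota}\le\sqrt2$. Since $x_+\le e^{x-1}$, we get $\mathbb E(Y-\iota)_+\le1$. Now use $\sqrt Y\le\sqrt{\iota_+}+\sqrt{(Y-\iota)_+}$ and the Cauchy–Schwarz inequality. The second claim follows from $\mathbb E_Q(-\iota)_+\le\mathbb E_Qe^{-\iota}\le1$. ∎

The next lemma is the main step. It shows that a smooth function can be applied to a dictionary expansion at constant cost.

**Lemma 5** *Fix a dictionary and $\eta\ge n^{-1/2}$. Let $\mathcal Q$ be a finite set of coefficient vectors with $\mathcal C(q)\le\eta$. Let $\psi(a,y)$ be twice continuously differentiable in $a$, with $|\psi|\le1$ and $|\psi''|\le1$. Then*
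$$\mathbb E\max_{q\in\mathcal Q}|\Delta\,\psi(g_q,y)|\le C\eta.$$

*Proof* Let $q$ be the maximizer, which depends on $\nu$. Put $a_i=\|g_i\|_\infty$ and $l_i=\ln(q_i/p_i)$, omitting from all sums the indices with $q_i=0$. The bound $\mathcal C(q)\le\eta$ implies
$$\sum_iq_ia_i^2\le2n\eta,\qquad\sum_{l_i>2}q_il_i\le2\eta.\tag{8}$$

Given $\nu$ and $s>0$, let $\mathbf m=(m_i)$ have independent Poisson entries with means $sq_i$. Call its law $Q$, and let $P$ be the analogous law with means $sp_i$. Then $\mathrm{KL}(Q\|P)\le s\eta$. Define
$$T_s=\frac1s\sum_im_ig_i,\qquad u_s=\mathbb E_Q\,\psi(T_s,y).$$
At every point, $T_s$ has mean $g_q$ and variance at most $2n\eta/s$. Hence $u_s\to\psi(g_q,y)$ uniformly as $s\to\infty$.

We telescope along $s_j=2^jn\eta$. For $j=0$, Lemma 4 gives $\mathbb E|\Delta u_{s_0}|\le C\eta$.

Let $s=s_j$ with $j\ge1$. Keeping each Poisson point with probability $1/2$ produces a copy of $T_{s/2}$, namely
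$$T_s+\frac1s\sum_i\sum_{t=1}^{m_i}\xi_{it}g_i,$$
where the $\xi_{it}$ are independent fair signs. Let $v_{\mathbf m}$ be $\psi(T_s,y)$ minus the average over these signs of $\psi$ at this copy. The function $v_{\mathbf m}$ depends only on $\mathbf m$ and $s$, and $\mathbb E_Qv_{\mathbf m}=u_s-u_{s/2}$.

The linear term in Taylor's formula averages to zero. Thus
$$\|v_{\mathbf m}\|_\infty\le\min\Big\{2,\ \frac1{2s^2}\sum_im_ia_i^2\Big\}\le2b_{\mathbf m},\qquad b_{\mathbf m}=\min\Big\{1,\ \sum_im_i\min\{1,a_i^2/s^2\}\Big\}.$$
By (8), $\mathbb Eb_{\mathbf m}^2\le\mathbb Eb_{\mathbf m}\le2^{1-j}$.

Poisson variables satisfy $\mathbb E_Q[m_iF(\mathbf m)]=sq_i\,\mathbb E_QF(\mathbf m+e_i)$. Also $\iota(\mathbf m+e_i)=\iota(\mathbf m)+l_i$. Therefore
$$\begin{aligned}\mathbb E_Q\big[b_{\mathbf m}\sqrt{\iota_+}\big]&\le\sum_iq_i\min\{s,a_i^2/s\}\Big(\sqrt{s\eta+1}+\sqrt{(l_i)_+}\Big)\\&\le C2^{-j/2}\eta\sqrt n+\sum_{l_i>2}q_i\sqrt{l_i}\,\min\{s,a_i^2/s\}.\end{aligned}$$
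The second line uses (8) and $s\eta=2^jn\eta^2\ge1$.

We have $\sum_j\min\{s_j,a_i^2/s_j\}\le4a_i$. By (8) and the Cauchy–Schwarz inequality, $\sum_{l_i>2}q_ia_i\sqrt{l_i}\le2\eta\sqrt n$. So the last display sums over $j$ to at most $C\eta\sqrt n$. Lemma 4 now yields
$$\sum_{j\ge1}\mathbb E|\Delta(u_{s_j}-u_{s_{j-1}})|\le C\eta+Cn^{-1/2}\le C\eta.\qquad∎$$

We now prove the theorem. We may assume that $\mathcal F$ is finite.

*Step 1: majorants.* Theorem 1 gives a dictionary, and for each $f\in\mathcal F$ a vector $q$, with $\operatorname{ex}(f-g_q)+\mathcal C(q)\le3\varepsilon$. Replace each $g_i$ by $g_i-\mu g_i$. This leaves $\operatorname{ex}$ unchanged and at most quadruples $\mathcal C$. Now
$$b=\sup(f-g_q)=\mu f+\operatorname{ex}(f-g_q)\in[-1,4].$$

Add the two constants $\pm\sqrt n$ to the dictionary, with weights $n^{-1/2}$. The coefficients $(\pm b)_+n^{-1/2}$ represent $b$ at a cost of at most $Cn^{-1/2}$. So each $f$ has a majorant $\hat f=g_{\hat q}\ge f$ with
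$$\mu(\hat f-f)\le3\varepsilon,\qquad\mathcal C(\hat q)\le C\varepsilon.$$
By (6), $\mathbb E\max_f\Delta\hat f\le C\varepsilon$. Since $(\nu+\mu)(\hat f-f)=\Delta\hat f-\Delta f+2\mu(\hat f-f)$, we obtain
$$\mathbb E\max_f\,(\nu+\mu)(\hat f-f)\le C\varepsilon.\tag{9}$$

*Step 2: one scale.* Suppose $|\psi|\le1$ and $|\psi''|\le h^{-2}$, with $0<h\le1$. Taylor's formula gives $|\psi'|\le2/h$. Dividing both $p$ and $\hat q$ by $h$ divides $\mathcal C$ by $h$. So Lemma 5, applied to $\psi(ha,y)$, gives $\mathbb E\max_f|\Delta\psi(\hat f,y)|\le C\varepsilon/h$. Together with (9), this yields
$$\mathbb E\max_f|\Delta\psi(f,y)|\le C\varepsilon/h.\tag{10}$$

*Step 3: all scales.* Put
$$\Phi_k(a,y)=\int_{-1}^1\Phi(a+2^{-k}t,y)(1-|t|)\,dt.$$
Then $|\Phi_k-\Phi|\le\omega_k/2$. The second derivative of $\Phi_k$ is $4^k$ times the second difference of $\Phi$ with step $2^{-k}$, so $|\Phi_k''|\le4^k\omega_k$.

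Let $J$ be the largest integer with $2^{-J}\ge\varepsilon$, and write
$$\Phi=\Phi_0+\sum_{k<J}(\Phi_{k+1}-\Phi_k)+(\Phi-\Phi_J).$$
By (10) with $h=1$, the first term contributes at most $Cc\varepsilon$. The $k$th difference is bounded by $\omega_k$ and has second derivative at most $5\cdot4^k\omega_k$. By (10), it contributes at most $C\varepsilon2^k\omega_k$. The last term contributes at most $\omega_J\le2\varepsilon2^J\omega_J$. Summing proves the theorem. ∎

### B Proof of Theorem 3(a) and (b)

*SVM and MDSMM.* Let $x(z)$ take values in a Euclidean unit ball, and let $G$ be a standard Gaussian vector. Put $g_G=\|x\|\operatorname{sgn}\langle G,x\rangle$. As in the proof of the little Grothendieck inequality, $x=\sqrt{\pi/2}\,\mathbb E_G[Gg_G]$. Consequently $\|\Delta x\|^2\le\frac\pi2\mathbb E_G(\Delta g_G)^2$. By (4) and Jensen's inequality,
$$\mathbb E\exp\big(n\|\Delta x\|^2/(2\pi)\big)\le\sqrt2.\tag{11}$$

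Taking $x=\mathbf X$ proves (a) for SVM. For MDSMM, (1) bounds the gap by $\sqrt2$ times the largest norm of a row or column of $\int\mathbf X\,d\Delta$. Applying (11) to these $2d$ vectors proves (a). In both cases (b) follows from Corollary 1.

*SMM.* We need a version of Lemma 4 for unbounded estimates.

**Lemma 6** *Let $K\ge1$. Suppose that each $f\in\mathcal F$ can be written as $f(z)=\mathbb E_{Q_f}g_\zeta(z)$, with $\mathrm{KL}(Q_f\|P)\le K$ for a common $P$. Suppose also that $\|g_\zeta(z)\|_{\psi_1}\le a$ under $Q_f$, for all $f$ and $z$. Then $\Gamma_n(\mathcal F,\mu)\le Ca\sqrt{K/n}$.*

*Proof* Let $A(K)$ be the supremum of $\Gamma_n$ over all such classes with $a=1$. These classes have $|f|\le1$, so $A(K)\le2$.

Average $m$ independent copies of $g_\zeta$. This raises the relative entropy to at most $mK$. Split the average into its truncation to $[-2,2]$ and a remainder $R$. Lemma 4 bounds the contribution of the truncation by $C\sqrt{mK/n}$.

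By (F2), $\Pr(|R(z)|>t)\le2e^{-mt/C}$ for all $t>0$. Hence $\|R(z)\|_{\psi_1}\le C/m$, and
$$A(K)\le C\sqrt{mK/n}+(C/m)\,A(mK).$$
Fix $m$ so that $C/m\le1/(2\sqrt m)$, and iterate. The resulting series is geometric, and the remaining term tends to zero because $A\le2$. ∎

Write $\mathbf W=\sum_i\lambda_iu_iv_i^\intercal$ with decreasing singular values, so that $\sum\lambda_i\le1$. For $j\ge0$ with $4^j\le d$, put $m=4^j$ and $K_j=8^j\sqrt d$.

Let $\mathbf A_0$ have the columns $\sqrt{\lambda_i}u_i$ for $i\le m$, and let $\mathbf A_1$ have the remaining ones. Define $\mathbf B_0$ and $\mathbf B_1$ from the $v_i$ in the same way. Let $\mathbf S$ be a $(d-m)\times m$ matrix of independent $\mathcal N(0,1/m)$ entries, and set
$$\mathbf A=[\mathbf A_0,\mathbf A_1\mathbf S],\qquad\mathbf B=[\mathbf B_0,\mathbf B_1\mathbf S].$$
Then $\mathbb E\mathbf A\mathbf B^\intercal=\mathbf W$ and $\mathbb E\|\mathbf A\|^2=\mathbb E\|\mathbf B\|^2\le1$.

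Let $\mathbf G$ and $\mathbf H$ be independent standard Gaussian $d\times2m$ matrices. Define
$$\zeta_j=(\tilde{\mathbf A},\tilde{\mathbf B})=\big(\mathbf A+\mathbf G/\sqrt{K_j},\ \mathbf B+\mathbf H/\sqrt{K_j}\big),\qquad T_j=\operatorname{tr}(\tilde{\mathbf A}^\intercal\mathbf X\tilde{\mathbf B}).$$
By convexity, the law of $\zeta_j$ has relative entropy at most $K_j$ with respect to the law of $(\mathbf G,\mathbf H)/\sqrt{K_j}$.

The estimate $T_j$ has mean $\langle\mathbf W,\mathbf X\rangle$. Its parts of degree zero, one and two in $(\mathbf G,\mathbf H)$ are uncorrelated, so
$$\operatorname{Var}T_j\le\frac2m\|\mathbf A_1^\intercal\mathbf X\mathbf B_1\|^2+\frac2{K_j}+\frac{2m\|\mathbf X\|^2}{K_j^2}\le6\cdot16^{-j}.$$
Here we used $\|\mathbf A_1\|_{op}^2\le1/m$, $\|\mathbf B_1\|\le1$, $\|\mathbf X\|^2\le d$ and $2^j\le\sqrt d$. Since $T_j$ has degree two in $(\mathbf S,\mathbf G,\mathbf H)$, (F3) gives
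$$\|T_j-\langle\mathbf W,\mathbf X\rangle\|_{\psi_1}\le C4^{-j}.$$
Lemma 6 applied to $T_0$ proves (a).

For (b) we may assume $\sqrt d\le n\le d^2$, since the bound is trivial for smaller $n$. Let $J$ be the largest integer with $K_J\le n$. Then $4^J\le d$. Up to a uniform error $C4^{-J}\le Cd^{1/4}/\sqrt n$, the loss $\Phi(\langle\mathbf W,\mathbf X\rangle,y)$ equals
$$\mathbb E\,\Phi(T_0,y)+\sum_{j=1}^J\mathbb E\big[\Phi(T_j,y)-\Phi(T_{j-1},y)\big].$$
For the $j$th difference, take $\zeta_j$ and $\zeta_{j-1}$ independent, and apply Lemma 6 with $K=2K_j$ and $a=C4^{-j}$. For the first term use $K=K_0$ and $a=C$. The total is at most
$$C\sum_{j\ge0}4^{-j}\sqrt{8^j\sqrt d/n}\le C\,d^{1/4}/\sqrt n.\qquad∎$$

## References

Adams TM, Nobel AB (2010) Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. Ann Probab 38:1345–1367

Alon N, Haussler D, Welzl E (1987) Partitioning and geometric embedding of range spaces of finite Vapnik–Chervonenkis dimension. In: Symposium on Computational Geometry

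Audibert JY, Bousquet O (2007) Combining PAC-Bayesian and generic chaining bounds. J Mach Learn Res 8

Blanchard G, Fleuret F (2007) Occam's hammer. In: COLT

Blanchet J, Glynn P (2015) Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In: Winter Simulation Conference

Catoni O (2007) PAC-Bayesian Supervised Classification. IMS Lecture Notes 56

Chen Z, Liang Y, Wang X (2026) Uniform convergence and optimal agnostic learning under Dobrushin dependence. arXiv:2612.24970

Dagan Y, Daskalakis C, Dikkala N, Jayanti S (2019) Learning from weakly dependent data under Dobrushin's condition. In: COLT

Daniely A, Granot E (2019) Generalization bounds for neural networks via approximate description length. In: NeurIPS

Fan J, Jiang B, Sun Q (2021) Hoeffding's inequality for general Markov chains and its applications to statistical learning. J Mach Learn Res 22

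Gavinsky D, Kempe J, Kerenidis I, Raz R, de Wolf R (2007) Exponential separations for one-way quantum communication complexity, with applications to cryptography. In: STOC

Gosset D, Smolin J (2019) A compressed classical description of quantum states. In: TQC. arXiv:1801.05721

van Handel R (2013) The universal Glivenko–Cantelli property. Probab Theory Relat Fields 155

Janson S (2004) Large deviations for sums of partly dependent random variables. Random Struct Algorithms 24

Kakade SM, Shalev-Shwartz S, Tewari A (2012) Regularization techniques for learning with matrices. J Mach Learn Res 13

Langford J, Shawe-Taylor J (2002) PAC-Bayes and margins. In: NIPS

Ledoux M, Talagrand M (1991) Probability in Banach Spaces. Springer

Livni R, Moran S (2020) A limitation of the PAC-Bayes framework. In: NeurIPS

Luo L, Xie Y, Zhang Z, Li WJ (2015) Support matrix machines. In: ICML

O'Donnell R (2014) Analysis of Boolean Functions. Cambridge University Press

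Raz R (1999) Exponential separation of quantum and classical communication complexity. In: STOC

Vershynin R (2018) High-Dimensional Probability. Cambridge University Press

Xun Z, Zuckerman D (2024) Near-optimal averaging samplers and matrix samplers. arXiv:2411.10870

Ye Y, Han D (2018) Multi-distance support matrix machines. arXiv:1807.00451

Yu B (1994) Rates of convergence for empirical processes of stationary mixing sequences. Ann Probab 22:94–116
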